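# Beyond the parametric rate in covariate significance tests with a functional response

Claude

*Autonomous unpublished manuscript*

## Abstract

Detection of local alternatives of order $n^{-1/2}$ is commonly regarded as the most that a covariate significance test can achieve. We show that this is not so when the response is functional, and we determine the actual limit. The null hypothesis is conditional mean independence, with a smooth unknown regression function, an arbitrary covariate distribution and errors restricted only by a moment bound of order $q$. For every error covariance operator and every prescribed roughness of a finite-rank effect, we obtain the minimax detection rate up to constants. No eigenvalue condition is needed if $q\le4$, and a mild one is needed otherwise. The rate is attained by a kernel test with finite-sample level, and a single adaptive test attains all these rates up to a small logarithmic factor. We also find the exact rate when the alternative is completely known. With Brownian bridge errors, an effect that is linear in time and $q=4$, the two rates are $n^{-7/12}$ and $n^{-5/8}$.

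## 1. Introduction

Let $Y$ be a response in an infinite-dimensional separable Hilbert space $\mathcal Y$. Let $Z=(X,W)$ be a pair of covariates, with $X\in\mathbb R^d$ and $W$ in a separable Hilbert space. Given an i.i.d. sample of size $n$, the significance of $W$ is assessed by testing

$$\mathcal H_0:\ \mathbb E[Y|Z]=\mathbb E[Y|X]\quad\text{a.s.}\tag{1.1}$$

Tests of (1.1) are usually ranked by the size of the local alternatives they detect. For a scalar response, the smoothing tests of Fan and Li (1996) and Lavergne and Vuong (2000) need effects larger than $n^{-1/2}$, whereas Delgado and González-Manteiga (2001) reach that rate. Building on Lee et al. (2020) and Lai et al. (2021), Diz-Castro et al. (2025) reach it for Hilbert space-valued $Y$ and $W$ by means of the kernel-based conditional mean dependence measure (KCMD). They also prove that their test has trivial power at the rate $n^{-\gamma}$ for every $\gamma>1/2$. Recent local power results for related functional problems are stated at the same parametric scale (Tang and Li, 2026; Kirch et al., 2026).

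There is reason to doubt that $n^{-1/2}$ is the limit for a functional response. A Gaussian measure and its translate by a vector outside the Cameron–Martin space are mutually singular. Singularity of Gaussian measures underlies nearly perfect testing and classification (Grenander, 1981; Delaigle and Hall, 2012; Berrendero et al., 2018; Santoro et al., 2025). It does not settle the matter for (1.1), however. The regression function, the error covariance and the direction of the effect are unknown. More importantly, $\mathcal H_0$ constrains only a conditional mean, so a test must keep its level under errors that are far from Gaussian.

The main contribution of this paper is the exact detection rate for (1.1) over any class of finite-rank effects of prescribed roughness. It holds for an arbitrary covariance operator under the fourth-moment restriction on the errors used by Diz-Castro et al. (2025). In particular, suppose that the error eigenvalues decay as $j^{-a}$ and the squared coefficients of the effect as $j^{-b}$, with $1<b<a+1/2$. The rate is then $n^{-\gamma^*}$, where

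$$\gamma^*=\frac12+\Big(\frac12-\frac1q\Big)\frac{2a-2b+1}{2a-1}.\tag{1.2}$$

Thus the exponent depends on the number $q$ of moments required under the null hypothesis, even if the data are Gaussian.

Several of our tools have precedents. Ridge-regularized mean tests were developed by Chen et al. (2011), Li et al. (2020) and Hagrass et al. (2024), and for functional change points by Zhao and Feng (2026). Blanchard and Fermanian (2021) obtain separation rates in the Hilbert norm with unknown covariance; for a fixed covariance these are of order $n^{-1/2}$. Removing a smooth function by local contrasts is standard in difference-based estimation (Yatchew, 1997; see Hou and Li, 2026, for rough designs). Our lower bounds combine random signs (Ingster and Suslina, 2003) with rare contamination (Bahadur and Savage, 1956). The scales in Definition 2 are a discretizing sequence in the spirit of Gogatishvili and Pick (2003). To our knowledge, the rates and the matching bounds are new.

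Section 2 defines the rate and the test. Section 3 contains the main results, Section 4 gives examples and Section 5 concludes. All proofs are in the supplementary material.

## 2. Theoretical background

Fix $q\in[2,\infty)$, $\nu\in\mathbb N$, $M,L>0$ and a level $\alpha\in(0,1)$. Let $\mathcal M$ be the set of $\nu$ times continuously differentiable maps $m:\mathbb R^d\to\mathcal Y$ with $\|D^\nu m(x)(v,\dots,v)\|\le L\|v\|_\infty^\nu$ for all $x,v$. The null model $\mathcal P_0$ consists of all laws of $(Z,Y)$ such that

$$Y=m(X)+\mathcal E,\qquad m\in\mathcal M,\qquad \mathbb E[\mathcal E|Z]=0,\qquad \mathbb E\|\mathcal E\|^q\le M^q.$$

A sequence of possibly randomized tests $\psi_n$ is *valid* if $\limsup_n\sup_{P\in\mathcal P_0}\mathbb E_P\psi_n\le\alpha$.

We consider the alternatives

$$\mathcal H_{1n}:\quad Y=m(X)+\delta_n\tilde g(Z)+\mathcal E,\qquad \tilde g(Z)=\sum_{l=1}^r u_l(Z)\mu_l,\tag{2.1}$$

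where $\mu=(\mu_1,\dots,\mu_r)\in\mathcal Y^r$ and the $u_l$ are orthonormal in $L^2(\mathbb P_Z)$ with $\mathbb E[u_l(Z)|X]=0$. Such effects are dense among the square-integrable $\tilde g$ with $\mathbb E[\tilde g(Z)|X]=0$. The law of $(Z,\mathcal E)$ and the functions $m$ and $u=(u_1,\dots,u_r)$ are fixed but unknown. Expectation under (2.1) is denoted by $\mathbb E_\mu$.

### 2.1. Roughness and the detection rate

Let $\Sigma\neq0$ be the covariance operator of $\mathcal E$, with eigenvalues $\lambda_j\ge0$ and an orthonormal eigenbasis $\{e_j\}_{j\ge1}$.

**Definition 1.** Let $\beta_j=\sum_l\langle\mu_l,e_j\rangle^2$. The *profile* of $\mu$ is

$$\Lambda_\mu(\rho)=\sum_{l=1}^r\langle\mu_l,(\Sigma+\rho)^{-1}\mu_l\rangle=\sum_{j\ge1}\frac{\beta_j}{\lambda_j+\rho},\qquad\rho>0 .$$

Given the profile $\Lambda$ of a nonzero effect, the class of effects that are *at least as rough* is

$$\mathcal R(\Lambda)=\{\mu\in\mathcal Y^r:\ \Lambda_\mu(\rho)\ge\Lambda(\rho)\text{ for all }\rho\in(0,1]\}.$$

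The profile is a signal-to-noise ratio at resolution $\rho$. It will be compared with

$$D_n(\rho)=\sum_{j\ge1}\Big(\frac{\lambda_j}{\lambda_j+\rho}\Big)^2+\frac{\eta_n^2}{\rho^2},\qquad \eta_n=n^{2/q-1}.$$

The first term accounts for the number of directions in which the effect may lie. The second accounts for the apparent effects that rare large errors can produce under $\mathcal H_0$. As $\rho\downarrow0$, $D_n(\rho)$ increases to infinity and $\rho^2D_n(\rho)$ decreases to $\eta_n^2$.

**Definition 2.** Let $\rho_0=1$. If $\rho_k^2D_n(\rho_k)\le8\eta_n^2$, stop and set $K=k$. Otherwise, let $\rho_{k+1}$ be the largest $\rho\in\{2^{-i}:i\in\mathbb N\}$ such that

$$D_n(\rho)\ge4D_n(\rho_k)\quad\text{and}\quad \rho^2D_n(\rho)\le\tfrac14\rho_k^2D_n(\rho_k).\tag{2.2}$$

The *detection rate* is

$$\delta_n^*=(nA_n)^{-1/2},\qquad A_n^2=\sum_{k=0}^K\frac{\Lambda(\rho_k)^2}{D_n(\rho_k)}.$$

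The recursion is well defined and stops after $K=O(\log n)$ steps.

### 2.2. A whitened KCMD statistic

Let $h=(\log n/n)^{1/d}$ and $p=1+\binom{d+\nu-1}{d}$, and partition $\mathbb R^d$ into cubes of side $h$. Split the sample into two halves. Within each half and each cube, form as many disjoint groups of $p$ observations as possible, in the order of their indices. Let $\mathcal G_1$ and $\mathcal G_2$ be the two collections of groups.

The real polynomials of degree less than $\nu$ form a space of dimension $p-1$. For each group $G$ we can therefore choose weights, as measurable functions of $(X_i)_{i\in G}$, such that

$$\sum_{i\in G}a_i^2=\frac1p\qquad\text{and}\qquad\sum_{i\in G}a_iP(X_i)=0\quad\text{for every such polynomial }P .$$

Let $c$ be a positive definite kernel on the space of $Z$. Write $Y_G=\sum_{i\in G}a_iY_i$ and $c_G=\sum_{i\in G}a_ic(Z_i,\cdot)$. The first half of the sample provides

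$$\hat\Sigma=\frac1n\sum_{G\in\mathcal G_1}Y_G\otimes Y_G,\qquad\hat R_\rho=(\hat\Sigma+\rho)^{-1}.$$

For a bounded operator $B\succeq0$ on $\mathcal Y$, $B\ne0$, and for $G,G'\in\mathcal G_2$, let $Q_{GG'}=\langle c_G,c_{G'}\rangle\langle Y_G,BY_{G'}\rangle$. Define

$$U(B)=\sum_{G\ne G'}Q_{GG'},\qquad V(B)=\Big(\sum_{G,G'}Q_{GG'}^2\Big)^{1/2},\qquad T(B)=\frac{U(B)}{V(B)+\tau_n^2\|B\|},$$

where $\tau_n=2M(4n/\alpha)^{1/q}+nLh^\nu$. Up to scale, $U(B)$ is a KCMD statistic for the response $B^{1/2}Y$.

Let $\mathcal B$ be a finite family of such operators. Its size is deterministic, and its members may depend on the first half of the sample. The test $\psi_{\mathcal B}$ rejects $\mathcal H_0$ when

$$\sum_{B\in\mathcal B}T(B)^2>\frac{36|\mathcal B|}{\alpha}\Big(5+8\log\frac{4|\mathcal B|}{\alpha}\Big)^2.\tag{2.3}$$

We use two families. The test $\psi_n^*$ uses the single operator

$$B_n=\sum_{k=0}^Kw_k\hat R_{\rho_k},\qquad w_k=\frac{\Lambda(\rho_k)}{D_n(\rho_k)}.$$

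It requires the eigenvalues and $\Lambda$, but not the eigenfunctions. The adaptive test $\psi_n^{\rm ad}$ uses the family $\{\hat R_{2^{-i}}:0\le i\le2\log_2n\}$ and requires no information about $\Sigma$ or the effect.

## 3. Behavior of the test and optimality

### 3.1. Assumptions

Throughout, we assume:

- **(A1)** $c$ is continuous and characteristic, with $\|c\|_\infty\le1$.
- **(A2)** $\nu>d(1-1/q)$.

The following technical conditions concern only the alternatives (2.1):

- **(T1)** $m\in\mathcal M$, $\mathbb E[\mathcal E|Z]=0$ and $\mathbb E\|\mathcal E\|^2<\infty$.
- **(T2)** For some $\kappa\ge1$, almost surely, for all $v\in\mathcal Y$,
$$\mathbb E[\langle v,\mathcal E\rangle^2|Z]\ge\kappa^{-1}\langle v,\Sigma v\rangle,\qquad\mathbb E[\langle v,\mathcal E\rangle^4|Z]\le\kappa^2\langle v,\Sigma v\rangle^2 .$$
- **(T3)** $N(\epsilon_n)=o(n)$, where $N(\rho)=\sum_j\lambda_j/(\lambda_j+\rho)$ and $\epsilon_n=\eta_n/\sqrt n$.

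Since $\rho N(\rho)\to0$ as $\rho\to0$, condition (T3) holds for **every** covariance operator if $q\le4$. It holds for every $q$ if $\lambda_j=O(j^{-3/2})$. Condition (T2) allows non-Gaussian and heteroscedastic errors.

Assumption (A2) gives $\tau_n^2\asymp n\eta_n$. For $q=2$ it is the restriction $d<2\nu$ of Diz-Castro et al. (2025), and it is stronger for larger $q$. We assume nothing about the law of $X$ or of $W$ given $X$.

The lower bounds are proved under the following condition, which implies (T2):

- **(G)** $\mathcal E$ is centered Gaussian and independent of $Z$, $\mathbb E\|\mathcal E\|^q<M^q$, and $\mathbb E|u(Z)|^q<\infty$.

### 3.2. Null hypothesis

**Theorem 1.** *For every $n\ge2$ and every family $\mathcal B$ as above, $\sup_{P\in\mathcal P_0}\mathbb E_P\psi_{\mathcal B}\le\alpha$.*

### 3.3. Local alternative analysis

Our main result shows that $\delta_n^*$ is the minimax detection rate over $\mathcal R(\Lambda)$.

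**Theorem 2.** *Assume (T1)–(T3), and let $\Lambda$ be the profile of any nonzero effect.*

1. *If $\delta_n/\delta_n^*\to\infty$, then $\inf_{\mu\in\mathcal R(\Lambda)}\mathbb E_\mu\psi_n^*\to1$.*
2. *If $\delta_n/\{\delta_n^*(\log n)^{1/4}(\log\log n)^{1/2}\}\to\infty$, then $\inf_{\mu\in\mathcal R(\Lambda)}\mathbb E_\mu\psi_n^{\rm ad}\to1$.*
3. *If (G) holds and $\delta_n/\delta_n^*\to0$, then every valid sequence of tests satisfies*
$$\limsup_{n}\inf_{\mu\in\mathcal R(\Lambda)}\mathbb E_\mu\psi_n\le\alpha .$$

The tests in part 3 may use $\Sigma$, $m$, $u$ and the law of $Z$. Hence not knowing the eigenfunctions, the regression function or the design costs nothing in the rate. Not knowing the direction $\mu$ can cost a power of $n$, as comparison with the next theorem shows.

**Theorem 3.** *Assume (T1)–(T2), fix $\mu\ne0$, and let $\delta_n^\circ=\{n\Lambda_\mu(\eta_n)\}^{-1/2}$.*

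1. *There are tests of level $\alpha$ on $\mathcal P_0$, depending on $\Sigma$ and $\mu$, whose power tends to one whenever $\delta_n/\delta_n^\circ\to\infty$.*
2. *If (G) holds and $\delta_n/\delta_n^\circ\to0$, then every valid sequence of tests satisfies $\limsup_n\mathbb E_\mu\psi_n\le\alpha$.*

Under (G), a known effect can therefore be detected at a rate $o(n^{-1/2})$ if and only if $q>2$ and $\Lambda_\mu(0+)=\infty$. The latter means that some $\mu_l$ lies outside the Cameron–Martin space. Moreover, since $\Lambda_\mu(\eta_n)\le\sum_j\beta_j/\eta_n$, no effect can be detected at a rate $o(n^{-1+1/q})$, even when the Gaussian laws with and without it are mutually singular.

## 4. Examples

We assume $q>2$ in this section. Faster-than-parametric detection is then the typical case.

**Corollary 1.** *For every $\Sigma$, the set of $\mu\in\mathcal Y$ whose profile gives $\delta_n^*=o(n^{-1/2})$ contains a dense $G_\delta$ set.*

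**Corollary 2.** *Let $\Lambda=\Lambda_\mu$, where $\beta_j\asymp j^{-b}$ and $b>1$.*

1. *If $\lambda_j\asymp j^{-a}$ with $a>\max\{1,3/2-2/q\}$, then (T3) holds and, with $\gamma^*$ as in (1.2),*
$$\delta_n^*\asymp\begin{cases}n^{-1/2},&b>a+1/2,\\ n^{-1/2}(\log n)^{-1/4},&b=a+1/2,\\ n^{-\gamma^*},&b<a+1/2.\end{cases}$$
*If also (G) holds, $m=0$ and $\delta_n/\delta_n^*\to0$, then $\limsup_n\mathbb E_\mu\psi_n\le\alpha$ at this very $\mu$, for all valid tests that use the responses only through their inner products.*
2. *If $\lambda_j\asymp e^{-aj}$ with $a>0$, then $\delta_n^*\asymp\delta_n^\circ\asymp n^{-1+1/q}(\log n)^{(b-1)/2}$.*

**Example 4.1.** In simulation design F.1 of Diz-Castro et al. (2025), the error is a scaled Brownian bridge and the effect of $W$ is proportional to $\mu(t)=t$. Here $e_j(t)=\sqrt2\sin(\pi jt)$, $\lambda_j\asymp j^{-2}$ and $\beta_j=2/(\pi j)^2$, so that $\Lambda_\mu(\rho)\asymp\rho^{-1/2}$ on $(0,1]$. For this error and this direction, the detection exponents are as follows.

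| Moments under $\mathcal H_0$ | Unknown direction | Known direction |
|---|---|---|
| $q=2$ | $1/2$ | $1/2$ |
| $q=4$ | $7/12$ | $5/8$ |
| general $q$ | $2/3-1/(3q)$ | $3/4-1/(2q)$ |

## 5. Conclusions and further research

With a functional response, the detection limit of a significance test depends on the error spectrum, the roughness of the effect and the tails allowed by the null hypothesis. Theorems 2 and 3 describe this dependence up to constants.

The results have some limitations. The rates concern effects of finite rank and completely observed responses. We do not know whether (A2) can be weakened without changing them, or what the smallest price of adaptation is. Finally, the constants in (2.3) are conservative, and a sharper calibration would be needed for moderate samples.

## Supplementary material

### S1. Notation and technical lemmas

Constants $C$ may change from line to line. Neither they nor the $O_{\mathbb P}$ and $o_{\mathbb P}$ bounds depend on $\mu$ or $\delta_n$. We write $\eta,\epsilon,\tau$ for $\eta_n,\epsilon_n,\tau_n$, and $D_k=D_n(\rho_k)$.

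A subscript $G$ denotes the contrast with weights $a_i$, as in $\mathcal E_G$, $u_G$, $\tilde g_G$ and $m_G$. Since $\sum_{i\in G}|a_i|\le1$, we have $\|c_G\|\le1$. Taylor's theorem gives $\|m_G\|\le Lh^\nu\le\tau/n$.

Let $\mathcal F$ be generated by all the covariates and the responses in the first half of the sample. For $G\in\mathcal G_2$ and an $\mathcal F$-measurable $B$, put

$$\xi_G=c_G\otimes B^{1/2}Y_G,\qquad\bar\xi_G=\mathbb E[\xi_G|\mathcal F],\qquad\zeta_G=\xi_G-\bar\xi_G .$$

Then $V(B)=\|\sum_G\xi_G\otimes\xi_G\|_{\rm HS}$, where HS denotes the Hilbert–Schmidt norm, and

$$U(B)=\sum_{G\ne G'}\langle\zeta_G,\zeta_{G'}\rangle+2\sum_{G\ne G'}\langle\zeta_G,\bar\xi_{G'}\rangle+\sum_{G\ne G'}\langle\bar\xi_G,\bar\xi_{G'}\rangle.\tag{S.1}$$

Let $S=\sum_G\operatorname{Cov}(\zeta_G|\mathcal F)$ and $H=\|S\|_{\rm HS}$. The $\zeta_G$ are conditionally independent, so the first sum in (S.1) has conditional second moment at most $2H^2$.

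We use without comment that the HS norm is monotone on positive operators and that $(x+y)^{\otimes2}\preceq2x^{\otimes2}+2y^{\otimes2}$.

**Lemma 1.** *In probability, $|\mathcal G_1|/n\to1/(2p)$ and, for each $l$,*

$$\frac1n\Psi_l:=\frac1n\sum_{G\in\mathcal G_2}u_{l,G}\,c_G\longrightarrow\frac1{2p^2}\mathbb E[u_l(Z)c(Z,\cdot)].$$

*These $r$ limits are linearly independent.*

*Proof.* A bounded set meets $O(h^{-d})=o(n)$ cubes, and each cube leaves fewer than $p$ observations of each half ungrouped. By tightness of the law of $X$, only $o_{\mathbb P}(n)$ observations are ungrouped. This proves the first claim.

Let $F(x)=\mathbb E[u_l(Z)c(Z,\cdot)|X=x]$. Given $X_1,\dots,X_n$, the summands of $\Psi_l$ are independent. Their means are $\sum_{i\in G}a_i^2F(X_i)$, because the cross terms vanish by $\mathbb E[u_l(Z)|X]=0$. Their second moments add up to $O_{\mathbb P}(n)$. It thus suffices to find the limit of $n^{-1}\sum_G\sum_{i\in G}a_i^2F(X_i)$.

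If $F$ is bounded and uniformly continuous, then $\sum_{i\in G}(a_i^2-p^{-2})F(X_i)=o(1)$ uniformly in $G$, since the coefficients sum to zero and $h\to0$. The law of large numbers gives the stated limit. The general case follows by approximation in $L^1(\mathbb P_X)$, using $a_i^2\le1$.

Finally, if $v$ is a nonzero linear combination of the $u_l$, then $v\,d\mathbb P_Z$ is a nonzero multiple of a difference of two distinct probability measures. Its kernel embedding is nonzero by (A1). ∎

Consequently, there are events $\Omega_n$, determined by the covariates and with $\mathbb P(\Omega_n)\to1$, on which:

- $|\mathcal G_1|\ge n/(4p)$;
- $\sum_{G\in\mathcal G_1\cup\mathcal G_2}|u_G|^2\le\sum_i|u(Z_i)|^2\le2rn$;
- the Gram matrix of $\Psi_1,\dots,\Psi_r$ has its eigenvalues in $[n^2/C,Cn^2]$.

The next lemma is what makes the upper and lower bounds match. Define $\phi_\rho\in\ell^2(\{0,1,\dots\})$ by

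$$\phi_\rho(0)=\frac\eta\rho,\qquad\phi_\rho(j)=\frac{\lambda_j}{\lambda_j+\rho}\quad(j\ge1).$$

Then $\|\phi_\rho\|^2=D_n(\rho)$. Let $f=\sum_{k=0}^Kw_k\phi_{\rho_k}$.

**Lemma 2.**

1. *$\|f\|\le CA_n$.*
2. *$\langle f,\phi_\rho\rangle\ge\Lambda(\rho)/16$ for all $\rho\in(0,1]$.*
3. *Under (T3), $\rho_K\ge\epsilon/6$ and $D_K\le72n$ for large $n$.*

*Proof.* (1) Let $k\le i\le k'$. On the coordinates with $\lambda_j\ge\rho_i$ we have $\phi_{\rho_{k'}}\le2\phi_{\rho_i}$. On the others, including coordinate $0$, we have $\phi_{\rho_k}\le2(\rho_i/\rho_k)\phi_{\rho_i}$. By the Cauchy–Schwarz inequality and (2.2),

$$\langle\phi_{\rho_k},\phi_{\rho_{k'}}\rangle\le2\sqrt{D_kD_i}+2\frac{\rho_i}{\rho_k}\sqrt{D_iD_{k'}}\le2\big(2^{i-k'}+2^{k-i}\big)\sqrt{D_kD_{k'}} .$$

For $i=\lfloor(k+k')/2\rfloor$, this is at most $5\cdot2^{-(k'-k)/2}\sqrt{D_kD_{k'}}$. Summing the geometric series gives $\|f\|^2\le C\sum_kw_k^2D_k=CA_n^2$.

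(2) Both $\phi_\rho$ and $\Lambda(\rho)$ are nonincreasing in $\rho$, while $\rho\phi_\rho$ and $\rho\Lambda(\rho)$ are nondecreasing. Let $\rho_{k+1}\le\rho\le\rho_k$. The number $2\rho_{k+1}$ violates one of the inequalities in (2.2), and $D_n(2\rho_{k+1})\le D_{k+1}\le4D_n(2\rho_{k+1})$. Hence either $D_{k+1}\le16D_k$ or $\rho_{k+1}^2D_{k+1}\ge\rho_k^2D_k/16$.

In the first case,
$$\langle f,\phi_\rho\rangle\ge w_{k+1}\langle\phi_{\rho_{k+1}},\phi_\rho\rangle\ge w_{k+1}D_k\ge\frac{\Lambda(\rho_{k+1})}{16}\ge\frac{\Lambda(\rho)}{16}.$$
In the second case,
$$\rho\langle f,\phi_\rho\rangle\ge\frac{w_k}{\rho_k}\langle\rho_k\phi_{\rho_k},\rho\phi_\rho\rangle\ge\frac{w_k}{\rho_k}\rho_{k+1}^2D_{k+1}\ge\frac{\rho_k\Lambda(\rho_k)}{16}\ge\frac{\rho\Lambda(\rho)}{16}.$$
For $\rho\le\rho_K$, coordinate $0$ and the stopping rule give
$$\rho\langle f,\phi_\rho\rangle\ge\frac{w_K\eta^2}{\rho_K}\ge\frac{\rho_K\Lambda(\rho_K)}8\ge\frac{\rho\Lambda(\rho)}8 .$$

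(3) For large $n$ we have $D_n(\epsilon)\le N(\epsilon)+n\le2n$, that is, $\epsilon^2D_n(\epsilon)\le2\eta^2$. If $k<K$, it follows that $\rho_k>\epsilon$ and $D_k\le2n$. Every $\rho\le\epsilon/3$ then satisfies (2.2), because $D_n(\rho)\ge9n$ and $\rho^2D_n(\rho)\le2\eta^2$. Thus $\rho_K\ge\epsilon/6$ and $D_K\le36D_n(\epsilon)$. ∎

For $B\succeq0$, define the signal and noise levels

$$\theta(B)=\delta_n^2\sum_l\langle\mu_l,B\mu_l\rangle,\qquad\sigma(B)=n\|\Sigma^{1/2}B\Sigma^{1/2}\|_{\rm HS}+\sqrt n\operatorname{tr}(B\Sigma)+\tau^2\|B\|.$$

Given the covariates, (T2) and Minkowski's inequality yield

$$(p\kappa)^{-1}\Sigma\preceq\operatorname{Cov}(\mathcal E_G)\preceq\kappa\Sigma,\qquad\mathbb E\langle v,\mathcal E_G\rangle^4\le\kappa^2\langle v,\Sigma v\rangle^2.\tag{S.2}$$

**Lemma 3.** *Assume (T1)–(T3), $\delta_n>0$ and $\mu\neq0$.*

1. *With probability tending to one, $\sigma(\sum_kv_k\hat R_{\rho_k})\le Cn\|\sum_kv_k\phi_{\rho_k}\|$ for all $v_0,\dots,v_K\ge0$.*
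2. *With $x_k=\delta_n^2\Lambda_\mu(\rho_k)$, we have $\sum_kw_kx_k/(1+x_k)\le O_{\mathbb P}(1)\,\theta(B_n)$.*

*Proof.* We condition on the covariates and work on $\Omega_n$. Sums over $G$ range over $\mathcal G_1$.

(1) We first bound $\hat\Sigma$ from below, by a variant of the argument of Koltchinskii and Mendelson (2015). Let $\rho=\epsilon/6$ and $|v|_\rho^2=\langle v,(\Sigma+\rho)v\rangle$. Note that $N(\rho)\le6N(\epsilon)=o(n)$.

By (S.2) and Hölder's inequality, $\mathbb E|\langle v,\mathcal E_G\rangle|\ge\langle v,\Sigma v\rangle^{1/2}/C$. Let $s_G$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

$$\mathbb E\sup_{|v|_\rho\le1}\Big|\frac1n\sum_G\big(|\langle v,\mathcal E_G\rangle|-\mathbb E|\langle v,\mathcal E_G\rangle|\big)\Big|\le\frac4n\mathbb E\Big\|\sum_Gs_G(\Sigma+\rho)^{-1/2}\mathcal E_G\Big\|\le4\sqrt{\frac{\kappa N(\rho)}n}.$$

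Hence the vector $y(v)=n^{-1/2}(\langle v,\mathcal E_G\rangle)_G$ satisfies, uniformly in $v$,

$$|y(v)|\ge\frac1n\sum_G|\langle v,\mathcal E_G\rangle|\ge\langle v,\Sigma v\rangle^{1/2}/C-o_{\mathbb P}(1)|v|_\rho .$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal G_1}$ onto the span of the vectors $(u_{l,G})_G$, and let $(o_l)$ be an orthonormal basis of its range. Then

$$\sup_{|v|_\rho\le1}|\Pi y(v)|^2\le\frac1n\sum_l\Big\|\sum_Go_{l,G}(\Sigma+\rho)^{-1/2}\mathcal E_G\Big\|^2,$$

and the right side has mean at most $r\kappa N(\rho)/n\to0$. The vector $(\langle v,\tilde g_G\rangle)_G$ lies in the range of $\Pi$. Also $(Lh^\nu)^2\le C\eta/n=o(\rho)$. Therefore

$$\langle v,\hat\Sigma v\rangle^{1/2}\ge|y(v)|-|\Pi y(v)|-Lh^\nu\|v\|\ge\langle v,\Sigma v\rangle^{1/2}/C-o_{\mathbb P}(1)|v|_\rho .$$

Adding $\sqrt\rho\|v\|$ to both sides shows that $\hat\Sigma+\rho\succeq(\Sigma+\rho)/C$ with probability tending to one. Taking $C\ge1$, the inequality persists for every larger $\rho$. By Lemma 2(3), $\hat R_{\rho_k}\preceq C(\Sigma+\rho_k)^{-1}$ for all $k$.

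Now let $B=\sum_kv_k\hat R_{\rho_k}$ and $z=\sum_kv_k\phi_{\rho_k}$. On this event,

$$\|\Sigma^{1/2}B\Sigma^{1/2}\|_{\rm HS}\le C\|z\|,\qquad\tau^2\|B\|\le\frac{\tau^2z(0)}\eta\le Cn\|z\|,\qquad\operatorname{tr}(B\Sigma)\le C\sum_{j\ge1}z(j).$$

At most $2N(\epsilon)$ eigenvalues exceed $\epsilon$, and the others add up to at most $2\epsilon N(\epsilon)$. Since $z(j)\le\lambda_jz(0)/\eta$,

$$\sum_{j\ge1}z(j)\le\sqrt{2N(\epsilon)}\|z\|+\frac{2N(\epsilon)z(0)}{\sqrt n}\le C\sqrt n\|z\|.$$

This proves (1).

(2) Let $\Gamma=\delta_n^2\sum_l\mu_l\otimes\mu_l$ and $R_k=(\Sigma+\rho_k)^{-1}$. Since $\operatorname{tr}(R_k\Gamma)=x_k$, we have $\Gamma\preceq x_k(\Sigma+\rho_k)$. Thus

$$\mathbb E\hat\Sigma+\rho_k\preceq\kappa\Sigma+4r\Gamma+2(Lh^\nu)^2+\rho_k\preceq C(1+x_k)(\Sigma+\rho_k).$$

It follows that

$$J_k=\frac{\delta_n^2\sum_l\langle R_k\mu_l,(\hat\Sigma+\rho_k)R_k\mu_l\rangle}{x_k(1+x_k)}$$

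has mean at most $C$. The Cauchy–Schwarz inequality gives $x_k^2\le\theta(\hat R_{\rho_k})\,x_k(1+x_k)J_k$. With $y_k=w_kx_k/(1+x_k)$, a second application gives

$$\theta(B_n)\ge\sum_k\frac{y_k}{J_k}\ge\frac{(\sum_ky_k)^2}{\sum_ky_kJ_k}.$$

By Markov's inequality, the denominator is $O_{\mathbb P}(1)\sum_ky_k$. ∎

**Lemma 4.** *Assume (T1)–(T2). Let $B$ be $\mathcal F$-measurable, and write $\theta=\theta(B)$ and $\sigma=\sigma(B)$. On $\Omega_n$, for large $n$,*

$$\mathbb E[U(B)|\mathcal F]\ge n^2\theta/C-3\sigma,\qquad\operatorname{Var}(U(B)|\mathcal F)\le C\sigma(\sigma+n^2\theta),$$
$$\mathbb E[(V(B)+\tau^2\|B\|)^2|\mathcal F]\le C(\sigma^2+n^2\theta^2).$$

*Proof.* We have

$$\bar\xi:=\sum_G\bar\xi_G=\delta_n\sum_l\Psi_l\otimes B^{1/2}\mu_l+\sum_Gc_G\otimes B^{1/2}m_G.$$

On $\Omega_n$, the squared norm of the first term lies in $[n^2\theta/C,Cn^2\theta]$. That of the second is at most $\tau^2\|B\|$. Moreover, $\sum_G\|\bar\xi_G\|^2\le4rn\theta+2\tau^2\|B\|$. The first claim follows from $\mathbb E[U(B)|\mathcal F]=\|\bar\xi\|^2-\sum_G\|\bar\xi_G\|^2$.

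Let $\Sigma_G=\operatorname{Cov}(\mathcal E_G|\mathcal F)$. By (S.2),

$$H^2=\sum_{G,G'}\langle c_G,c_{G'}\rangle^2\operatorname{tr}(B\Sigma_GB\Sigma_{G'})\le\kappa^2\sigma^2 .$$

The first two sums in (S.1) are conditionally uncorrelated. Hence the conditional variance of $U(B)$ is at most $2H^2+8H(\|\bar\xi\|^2+\sum_G\|\bar\xi_G\|^2)$, which gives the second claim.

Finally, $V(B)\le2\|\sum_G\zeta_G^{\otimes2}\|_{\rm HS}+2\sum_G\|\bar\xi_G\|^2$. By (S.2) and Minkowski's inequality,

$$\mathbb E\Big[\Big\|\sum_G\zeta_G^{\otimes2}\Big\|_{\rm HS}^2\,\Big|\,\mathcal F\Big]\le H^2+\sum_G\mathbb E[\|\zeta_G\|^4|\mathcal F]\le H^2+n\kappa^2\operatorname{tr}(B\Sigma)^2\le C\sigma^2 .$$

This gives the third claim. ∎

### S2. Proof of Theorem 1

By homogeneity, we may take $\|B\|=1$ for each $B\in\mathcal B$. Let $t=M(4n/\alpha)^{1/q}$ and $\mathcal E_i'=\mathcal E_i\mathbf 1\{\|\mathcal E_i\|\le t\}$. Then $\mathbb P(\max_i\|\mathcal E_i\|>t)\le\alpha/4$. Since $\mathbb E[\mathcal E_i|Z_i]=0$, we also have

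$$\mathbb E\sum_i\|\mathbb E[\mathcal E_i'|Z_i]\|\le nM^q/t^{q-1}=\alpha t/4 .$$

At a cost of $\alpha/2$ in probability, we may therefore replace $\mathcal E_i$ by $\mathcal E_i'$ in the second half of the sample and restrict attention to the $\mathcal F$-measurable event $\{\sum_i\|\mathbb E[\mathcal E_i'|Z_i]\|\le t\}$. For the truncated data, on this event,

$$\|\zeta_G\|\le\tau,\qquad\sum_G\|\bar\xi_G\|\le\tau .$$

We now argue conditionally on $\mathcal F$. For each $G'$, the variable $\langle\sum_{G\ne G'}\zeta_G,\bar\xi_{G'}\rangle$ has $L^2$ norm at most $\sqrt H\|\bar\xi_{G'}\|$. By (S.1),

$$\|U(B)\|_{L^2}\le\sqrt2H+2\sqrt H\tau+\tau^2\le3(H+\tau^2).$$

Writing $H_B$ for $H$, Markov's inequality shows that, except with probability $\alpha/4$,

$$\sum_{B\in\mathcal B}\frac{U(B)^2}{(H_B+\tau^2)^2}\le\frac{36|\mathcal B|}\alpha.\tag{S.3}$$

Let $x=\log(4|\mathcal B|/\alpha)$ and suppose that $H>8x\tau^2$. The variables $\langle\zeta_G,S\zeta_G\rangle/H$ are independent and lie in $[0,\tau^2]$. Their sum has mean $H$ and is at most $\|\sum_G\zeta_G^{\otimes2}\|_{\rm HS}\le2V(B)+2\tau^2$. By Chernoff's bound, this sum exceeds $H/2$ except with probability $\exp\{-H/(8\tau^2)\}\le e^{-x}$.

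Whatever the value of $H$, we thus have, except with probability $e^{-x}$,

$$H+\tau^2\le4V(B)+(5+8x)\tau^2\le(5+8x)(V(B)+\tau^2).$$

A union bound over $\mathcal B$ costs a further $\alpha/4$. Together with (S.3), these inequalities rule out (2.3). ∎

### S3. Proofs of Theorems 2 and 3

Both lower bounds rest on the following proposition.

**Proposition 1.** *Assume (T1) and (G), and let $\psi_n$ be valid. Let $\mu$, with coefficients $\beta_j$, and $\mathcal J\subset\{j:\lambda_j>0\}$ depend on $n$ in such a way that*

$$b_n^2:=\frac{n\delta_n^2}{\eta}\sum_{j\notin\mathcal J}\beta_j\to0 .$$

1. *If $n\delta_n^2\sum_{j\in\mathcal J}\beta_j/\lambda_j\to0$, then $\limsup_n\mathbb E_\mu\psi_n\le\alpha$.*
2. *Let $\mu^s$ be obtained by multiplying the $j$th coordinates of all the $\mu_l$ by independent random signs $s_j$, $j\in\mathcal J$. If $n\delta_n^2(\sum_{j\in\mathcal J}\beta_j^2/\lambda_j^2)^{1/2}\to0$, then $\limsup_n\mathbb E_s\mathbb E_{\mu^s}\psi_n\le\alpha$.*

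*Proof.* Let $\tilde g'$ be the projection of $\tilde g$ onto the closed span of $\{e_j:j\notin\mathcal J\}$. Let $P_n'$ be the law of a sample from $Y=m(X)+\delta_n\tilde g'(Z)+\mathcal E$. We first show that $\limsup_n\mathbb E_{P_n'}\psi_n\le\alpha$.

If $b_n=0$, this is a null model. Otherwise, let $I$ be an independent Bernoulli variable with mean $\pi=b_n/n$, and consider

$$Y=m(X)+\{\mathcal E+\delta_n\tilde g'(Z)(1-I/\pi)\}.$$

The term in braces has conditional mean zero given $Z$. Since $\|\tilde g'(Z)\|^2\le|u(Z)|^2\sum_{j\notin\mathcal J}\beta_j$, the perturbation added to $\mathcal E$ has $L^q$ norm at most

$$Cb_nn^{1/q-1}\pi^{1/q-1}=Cb_n^{1/q}\to0 .$$

This law therefore belongs to $\mathcal P_0$ for large $n$. A sample from it coincides with a sample from $P_n'$ unless some $I_i$ equals one, which has probability at most $b_n$. This proves the claim.

For (1), the Kullback–Leibler divergence from the sample law under $\mu$ to $P_n'$ is $\frac12n\delta_n^2\sum_{j\in\mathcal J}\beta_j/\lambda_j$. The conclusion follows from Pinsker's inequality.

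For (2), condition on the covariates and let $\vartheta_j=\delta_n(\langle\tilde g(Z_i),e_j\rangle)_{i\le n}$. The vectors $(\langle Y_i-m(X_i),e_j\rangle)_{i\le n}$ are independent across $j$, both under the sign mixture and under $P_n'$. For $j\notin\mathcal J$ their laws agree. For $j\in\mathcal J$ their laws are, respectively,

$$\tfrac12\mathcal N(\vartheta_j,\lambda_jI_n)+\tfrac12\mathcal N(-\vartheta_j,\lambda_jI_n)\qquad\text{and}\qquad\mathcal N(0,\lambda_jI_n).$$

The likelihood ratio has second moment $\cosh(|\vartheta_j|^2/\lambda_j)$. The divergence is thus at most $\log\cosh(|\vartheta_j|^2/\lambda_j)\le|\vartheta_j|^4/(2\lambda_j^2)$.

Divergences add over countable products, and $|\vartheta_j|^2\le\delta_n^2\beta_j\sum_i|u(Z_i)|^2$. Apply Pinsker's inequality and then average over the covariates. The total variation distance between the mixture and $P_n'$ is at most $\frac r2n\delta_n^2(\sum_{j\in\mathcal J}\beta_j^2/\lambda_j^2)^{1/2}\to0$. ∎

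**Proof of Theorem 2.** *Parts 1 and 2.* Take any sequence of elements $\mu$ of $\mathcal R(\Lambda)$, and let $\omega_n=\min\{n\delta_n^2A_n,\sqrt n\}\to\infty$. Then

$$x_k\ge x_k':=\frac{\omega_n\Lambda(\rho_k)}{nA_n},\qquad x_k'\le\frac{\omega_n\sqrt{D_k}}n\le C,$$

where the last bound uses Lemma 2(3). The map $x\mapsto x/(1+x)$ is increasing and $\sum_kw_k\Lambda(\rho_k)=A_n^2$. Lemma 3(2) therefore gives

$$\omega_nA_n/n\le O_{\mathbb P}(1)\,\theta,\qquad\text{where }\theta=\theta(B_n).\tag{S.4}$$

By Lemmas 3(1) and 2(1), $\sigma(B_n)\le CnA_n$ with probability tending to one. Hence $n^2\theta/\sigma(B_n)\to\infty$ in probability. By Lemma 4 and Chebyshev's inequality, $U(B_n)\ge n^2\theta/C$ with probability tending to one. Lemma 4 also gives

$$(V(B_n)+\tau^2\|B_n\|)^2\le O_{\mathbb P}(1)\,n^2(A_n^2+\theta^2).$$

Using (S.4) and $\omega_n\le n$, we obtain $\omega_n^2\le O_{\mathbb P}(1)\,T(B_n)^2$. The threshold of $\psi_n^*$ is constant, so part 1 follows.

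For part 2, Lemma 2(3) and $\epsilon\ge n^{-3/2}$ show that the adaptive family contains every $\hat R_{\rho_k}$ for large $n$. Since $U$ is linear in $B$, the Cauchy–Schwarz inequality gives

$$\sum_{B\in\mathcal B}T(B)^2\ge\frac{U(B_n)^2}{\sum_kw_k^2\big(V(\hat R_{\rho_k})+\tau^2\|\hat R_{\rho_k}\|\big)^2}.$$

By Lemmas 3(1) and 4, with probability tending to one, the conditional mean of the denominator is at most

$$Cn^2\sum_kw_k^2\big(D_k+\theta(\hat R_{\rho_k})^2\big)\le Cn^2(A_n^2+\theta^2).$$

As before, $\omega_n^2\le O_{\mathbb P}(1)\sum_BT(B)^2$. The threshold is now $O(\log n\,(\log\log n)^2)=o(\omega_n^2)$, which proves part 2.

*Part 3.* Write $\Lambda(\rho)=\sum_j\beta_j/(\lambda_j+\rho)$. Choose $j_0$ with $\lambda_{j_0}\le\rho_K$, and define

$$\beta_j'=\lambda_jf(j),\qquad\beta_j''=\eta f(0)\mathbf 1\{j=j_0\}+\beta_j\mathbf 1\{\lambda_j\le\rho_K\}.$$

Both sequences are summable. Consider the nonincreasing function

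$$\Lambda_1(\rho)=\sum_j\frac{\beta_j'}{\lambda_j+\rho}+\frac{\eta f(0)}{\lambda_{j_0}+\rho}.$$

For $\rho_K\le\rho\le1$, Lemma 2(2) gives $\Lambda_1(\rho)\ge\langle f,\phi_\rho\rangle/2\ge\Lambda(\rho)/32$. For $\rho<\rho_K$,

$$\sum_{\lambda_j>\rho_K}\frac{\beta_j}{\lambda_j+\rho}\le2\Lambda(\rho_K)\le64\Lambda_1(\rho).$$

Therefore $\Lambda(\rho)\le64\sum_j(\beta_j'+\beta_j'')/(\lambda_j+\rho)$ on $(0,1]$.

Let $\mu=(\mu_1,0,\dots,0)$, where $\langle\mu_1,e_j\rangle^2=128\max\{\beta_j',\beta_j''\}$. Then $\mu$ and all its sign changes belong to $\mathcal R(\Lambda)$. Let $\mathcal J=\{j:\beta_j'>\beta_j''\}$. By Lemma 2(1),

$$\Big(\sum_{j\in\mathcal J}\frac{\langle\mu_1,e_j\rangle^4}{\lambda_j^2}\Big)^{1/2}\le128\|f\|\le CA_n .$$

The stopping rule gives $\rho_K\Lambda(\rho_K)\le A_n\rho_K\sqrt{D_K}\le\sqrt8\,\eta A_n$. Hence

$$\sum_{j\notin\mathcal J}\langle\mu_1,e_j\rangle^2\le128\{\eta f(0)+2\rho_K\Lambda(\rho_K)\}\le C\eta A_n .$$

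Since $n\delta_n^2A_n\to0$, Proposition 1(2) applies. The infimum of the power over $\mathcal R(\Lambda)$ is at most its average over the signs, which proves part 3. ∎

**Proof of Theorem 3.** (1) Choose $l$ such that $v=(\Sigma+\eta)^{-1}\mu_l$ satisfies $\langle\mu_l,v\rangle\ge\Lambda_\mu(\eta)/r$. Use the single operator $B=v\otimes v$. The level follows from Theorem 1. Moreover,

$$\theta(B)\ge\delta_n^2\langle\mu_l,v\rangle^2,\qquad\sigma(B)\le Cn\langle v,(\Sigma+\eta)v\rangle=Cn\langle\mu_l,v\rangle .$$

Thus $n^2\theta(B)/\sigma(B)\ge n\delta_n^2\Lambda_\mu(\eta)/C\to\infty$. By Lemma 4, $T(B)\to\infty$ in probability.

(2) Take $\mathcal J=\{j:\lambda_j>\eta\}$. Then

$$\sum_{j\in\mathcal J}\frac{\beta_j}{\lambda_j}+\frac1\eta\sum_{j\notin\mathcal J}\beta_j\le2\Lambda_\mu(\eta),$$

so Proposition 1(1) applies. ∎

### S4. Proofs of the corollaries

Parts 1 and 2 of Lemma 2 imply, with an absolute constant $C$, that

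$$\Lambda(\rho)\le CA_n\sqrt{D_n(\rho)}\qquad\text{for all }\rho\in(0,1].\tag{S.5}$$

**Proof of Corollary 1.** Let $D(\rho)=\sum_j\lambda_j^2/(\lambda_j+\rho)^2$. Since $\eta_n\to0$, (S.5) gives

$$C\liminf_nA_n\ge\sup_{\rho\le1}\big\|D(\rho)^{-1/4}(\Sigma+\rho)^{-1/2}\mu\big\|^2 .$$

The operators on the right have norms $\{\rho^2D(\rho)\}^{-1/4}$, which diverge as $\rho\to0$. By the Banach–Steinhaus theorem, the supremum is infinite on a dense $G_\delta$ set. ∎

**Proof of Corollary 2.** (1) On $(0,1]$ we have $N(\rho)\asymp\rho^{-1/a}$, which gives (T3), and $D_n(\rho)\asymp\rho^{-1/a}+\eta^2/\rho^2$. Let $J=\eta^{-2/(2a-1)}$. By Definition 2, the ratios $\rho_{k+1}/\rho_k$ lie in $[1/C,1/2]$, $\rho_K\asymp J^{-a}$ and $D_k\asymp\rho_k^{-1/a}$.

If $b<a+1$, then $\Lambda(\rho)\asymp\rho^{-(1+a-b)/a}$. Otherwise, $1/C\le\Lambda(\rho)\le C\log(e/\rho)$. Summing over $k$ gives, in all cases,

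$$A_n^2\asymp\sum_{j\le J}j^{2(a-b)},$$

and the three rates follow.

For the last assertion, take $\mathcal J=\{j\le J\}$. Then $\sum_{j\in\mathcal J}\beta_j^2/\lambda_j^2\le CA_n^2$ and $\eta^{-1}\sum_{j>J}\beta_j\le CJ^{a-b+1/2}\le CA_n$, so Proposition 1(2) applies. A sign change is an isometry of $\mathcal Y$ that preserves the law of $\mathcal E$. When $m=0$, a test based on inner products therefore has the same power at every $\mu^s$.

(2) Here $\Lambda(\rho)\asymp\rho^{-1}\{\log(e/\rho)\}^{1-b}$ and $D_n(\rho)\asymp\log(e/\rho)+\eta^2/\rho^2$. Taking $\rho=\eta/\sqrt{\log n}$ in (S.5) gives $\Lambda(\eta)\le CA_n$.

Conversely, (2.2) gives $\sqrt{D_k}\ge2^k/C$ and $\rho_k\sqrt{D_k}\ge2^{K-k}\eta$. Since $\Lambda(\rho_k)\le\Lambda(\eta)\max\{1,\eta/\rho_k\}$, we have

$$\frac{\Lambda(\rho_k)}{\sqrt{D_k}}\le C\Lambda(\eta)\big(2^{-k}+2^{k-K}\big).$$

Thus $A_n\asymp\Lambda(\eta)\asymp\eta^{-1}(\log n)^{1-b}$, which gives both rates. ∎
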